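\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage,times}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\EE}[1]{\bE\left[#1\right]}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hell}{\hat{\ell}}
\newcommand{\tell}{\tilde{\ell}}
\newcommand{\is}{{i^\star}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Stay}{Stay}
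\DeclareMathOperator{\Hop}{Hop}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\hopinf}{\texttt{Hop-INF}}
\newcommand{\mixexp}{\texttt{Mix-Exp4}}

\title{Switching Policies for Free in Adversarially Changing\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning along a single trajectory of a Markov decision process whose losses and transition kernels are both chosen by an oblivious adversary. Each kernel is revealed after it is used, but the loss is seen only at the visited state-action pair. With fully observed losses, $\sqrt T$ regret against a class of $N$ policies has been known since 2013 under uniform mixing. That method pays for every change of policy, which leads to $T^{2/3}$ regret under bandit feedback. First, we show that this payment is avoidable. An algorithm that changes policy only when it meets a simulated trajectory of the new policy has expected regret $O(\sqrt{\tau NT})$, where $\tau$ is the mixing time. The bound has no logarithmic factors and holds for arbitrary state and action spaces. Then, for large policy classes, we prove a bound of order $\sqrt{S(A+\tau\log T)\,T\log N}$, where $S$ and $A$ count states and actions. Finally, we give lower bounds. The first rate is optimal up to a constant factor. The second shows that, up to logarithmic factors, the minimax regret against all deterministic stationary policies is $S\sqrt{(A+\tau)T}$ when $\tau\ge\lceil\log_A S\rceil$.
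\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) describe problems in which an action affects both the present loss and the situations met later. A common task is to choose online among given policies, such as the candidate controllers of a plant or the scheduling rules of a server. In these applications the system cannot be restarted, and both its costs and its dynamics may change with time. The dynamics of a past step can often be reconstructed, for instance from a measured disturbance, whereas the cost is known only for what was actually done.

This paper treats the adversarial form of the task. \citet{EKM09} proved $\sqrt T$ regret for a fixed, known, uniformly mixing kernel and fully observed adversarial losses. \citet{NGSA10,NGSA14} obtained $T^{2/3}$ and later $\sqrt T$ regret with bandit feedback, assuming in addition that every policy gives every state a stationary probability bounded away from zero. Changing kernels were considered by \citet{YM09}, whose bound grows with the amount of change and can be linear in $T$. \citet{ABS13} removed this dependence. They allowed any sequence of kernels with mixing time $\tau$, each revealed after its use, and proved a regret bound of order $\tau^2\sqrt{T\log N}$ against $N$ policies, provided that the whole loss function is revealed as well.

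Their algorithm changes policy rarely, using the method of \citet{GVW10}, and their analysis charges each change for the time needed to forget the old policy. Under bandit feedback this approach meets a barrier, because bandits with switching costs have regret $\tilde\Omega(T^{2/3})$ \citep{DDKP14}. Holding each policy for a long batch, as in \citet{ADT12}, gives regret of order $(\tau N)^{1/3}T^{2/3}$. To our knowledge, no better rate in $T$ was known for changing kernels with bandit feedback, even for two policies.

Related settings point in both directions. For a fixed kernel that is only assumed to be communicating, the exponent $2/3$ is unavoidable \citep{DDKP14}; see \citet{CT21} and \citet{DLC22} for upper bounds. Recently, \citet{SLM26} analyzed episodic problems with adversarial kernels, including the case of observed kernels and bandit losses. There, every episode starts afresh, so the policy can be changed at no cost. The question is whether mixing can take the place of these restarts.

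\subsection{Contributions}

We show that it can, and we determine the resulting rates.
\begin{itemize}
\item The \hopinf{} algorithm has expected regret $O(\sqrt{\tau NT})$ against any $N$ Markov policies (Section~\ref{sec:hop}). The state and action spaces are arbitrary, and no lower bound on visiting probabilities is needed. Uniform mixing can be weakened to the requirement that any two policies of the class can be coupled so that they meet quickly.
\item The \mixexp{} algorithm has regret $O(\sqrt{S(A+\tau\log T)T\log N})$ with $S$ states and $A$ actions (Section~\ref{sec:many}). Thus the mixing time is added to the number of actions and does not multiply it. Against all deterministic stationary policies, the regret is $\tilde O(S\sqrt{(A+\tau)T})$.
\item The minimax regret over classes of size $N$ is $\Theta(\sqrt{\tau NT})$ for $T\ge3\tau N$. The bound for all deterministic stationary policies is tight up to logarithmic factors when $\tau\ge\lceil\log_AS\rceil$ and $T\ge S^2(A+\tau)$. We also show that the exponent $2/3$ returns if the kernels are revealed one round later (Section~\ref{sec:lower}).
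\end{itemize}

Two ingredients drive the first result.
\begin{itemize}
\item The learner simulates a randomly chosen policy next to its real trajectory, and may adopt that policy when the two are in the same state. Meeting states are atypical, so the losses seen after a change are biased. However, a learner that joins a policy collects exactly the part of its trajectory that a departing learner leaves behind. For fixed sampling probabilities the two effects cancel. Hence we pay only for the movement of these probabilities, although the policy changes $\Theta(T/\tau)$ times. Exchanging paths at a meeting time is classical in coupling theory \citep{Lin92}; the new step is to use it for estimating losses.
\item The importance weight of the current policy is as old as the last change, so it is out of date by a random amount. We handle this with the decomposition that \citet{GJ21} used for delayed bandits. It compares the learner with a look-ahead iterate, after which only a \emph{lower} bound on a ratio of probabilities is required.
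\end{itemize}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $(u)_+=\max\{u,0\}$, and $\I{\cdot}$ for indicators. Sums are abbreviated as $c_{j:k}=c_j+\dots+c_k$, and empty sums are zero. For a probability measure $\mu$ and a bounded function $f$, let $\mu f=\int f\,d\mu$ and $\osc(f)=\sup f-\inf f$. The total variation distance satisfies $|\mu f-\nu f|\le\TV(\mu,\nu)\osc(f)$, and for probability vectors $\TV(w,v)=\sum_i(w(i)-v(i))_+$. The simplex over $[N]$ is $\Delta_N$. Logarithms are natural unless a base is shown.

\section{Problem formulation}
\label{sec:problem}

The state space $\cX$ and the action space $\cA$ are standard Borel spaces, and $\cZ=\cX\times\cA$. The initial state $x_1$ is fixed. Before play, an adversary chooses transition kernels $P_t(\cdot|z)$ from $\cZ$ to $\cX$ and measurable losses $\ell_t:\cZ\to[0,1]$. In round $t\in[T]$, the learner sees $x_t$ and chooses $a_t$. With $z_t=(x_t,a_t)$, it suffers and observes the number $\ell_t(z_t)$, moves to $x_{t+1}\sim P_t(\cdot|z_t)$, and is then told $P_t$. For convenience, kernels are defined for all $t\ge1$, and $\ell_t=0$ for $t>T$.

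The learner is given $N\ge2$ Markov policies. Policy $i$ draws its action from $\pi^i_t(\cdot|x)$, so it may be randomized and may depend on time. Let $d^i_t$ and $\mu^i_t$ be the laws of the state and of the state-action pair in round $t$ when policy $i$ is followed from round $1$. The regret is
\[
R_T=\EE{\sum_{t=1}^T\ell_t(z_t)}-\min_{i\in[N]}L_T(i),
\qquad\text{where}\qquad
L_T(i)=\sum_{t=1}^T\mu^i_t\ell_t .
\]
We denote a minimizer by $\is$. The laws $d^i_t$ and $\mu^i_t$ depend only on $P_1,\dots,P_{t-1}$, so the learner can sample from them in round $t$ by simulation.

\paragraph{Mixing.} The usual condition on the kernels is the following.

\begin{assumption}[Uniform mixing]
\label{ass:mix}
For a known $\tau\ge1$ and all $t$, all $x\ne x'$ and all $a,a'$,
\[
\TV\big(P_t(\cdot|x,a),P_t(\cdot|x',a')\big)\le e^{-1/\tau}.
\]
\end{assumption}

Equivalently, one step of any Markov policy contracts the total variation distance between state distributions by the factor $e^{-1/\tau}$. For finite spaces this is the uniform mixing assumption of \citet{ABS13}. As a continuous example, let $x_{t+1}$ be $f_t(x_t,a_t)$ plus standard Gaussian noise, where the $f_t$ are arbitrary maps whose ranges have diameter at most $B$. Then $\tau$ depends only on $B$, and not on the dimension.

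\paragraph{Meeting.} Our first algorithm needs less. A \emph{coupling rule} gives, for each $t$, a kernel $\Gamma_t(\cdot|z,z')$ from $\cZ^2$ to $\cX^2$ with marginals $P_t(\cdot|z)$ and $P_t(\cdot|z')$. It must be determined by $P_1,\dots,P_t$, and it must be symmetric: interchanging $z$ and $z'$ interchanges the two coordinates. In a \emph{coupled run} of policies $i$ and $j$, two copies of the process draw their actions independently from these policies, and draw their next states jointly from $\Gamma_t$. Given the joint past, each copy on its own continues as an ordinary run of its policy.

\begin{assumption}[Meeting]
\label{ass:meet}
The learner knows a coupling rule and an integer $m\ge1$ with the following property. For all $i,j\in[N]$ and all $t$, the copies of a coupled run of $i$ and $j$, started in round $t$ from any two states, are in the same state in one of the rounds $t,\dots,t+m-1$ with probability at least $1/2$.
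\end{assumption}

Assumption~\ref{ass:mix} implies Assumption~\ref{ass:meet} with $m=\lceil\tau\rceil+1\le3\tau$. To see this, take the maximal coupling with independent residuals, which is symmetric. Copies in different states then remain apart after one step with probability at most $e^{-1/\tau}$, and throughout $\lceil\tau\rceil$ steps with probability at most $1/e$.

\section{The Hopping INF Algorithm}
\label{sec:hop}

Divide time into $n=\lceil T/m\rceil$ blocks $B_k=\{t_k,\dots,t_{k+1}-1\}$, where $t_k=(k-1)m+1$. The learner enters block $k$ following a policy $I_k$. It draws a candidate $J_k$ and simulates a run of it, called the \emph{ghost}, coupled with the real trajectory. At their first meeting, with probability $1/2$, the learner \emph{hops}: it follows $J_k$ from then on. A hop is counted even if $J_k=I_k$.

Candidates are drawn from the weights of the INF algorithm with the $1/2$-Tsallis regularizer \citep{AB09,ZS21}:
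\begin{equation}
\label{eq:weights}
w_k=\argmin_{w\in\Delta_N}\ \ip{w}{\hell_{1:k-1}}+\psi(w),
\qquad
\psi(w)=-\frac2\eta\sum_{i=1}^N\sqrt{w(i)} .
\end{equation}
Let $y_k$ be the loss suffered in block $k$ before the hop, and $y'_k$ the loss suffered after it. If there is no hop, $y_k$ is the loss of the whole block and $y_k'=0$. Let $q_k$ be the probability with which $I_k$ was drawn when it was adopted. The loss estimate is
\begin{equation}
\label{eq:estimate}
\hell_k(i)=\frac{y_k\,\I{I_k=i}}{\max\{q_k,w_k(i)\}}+\frac{y'_k\,\I{J_k=i}}{w_k(i)} .
\end{equation}
Dividing by the larger of an old and a current probability is a device of \citet{JLLMR22}. The complete method, \hopinf, is Algorithm~\ref{alg:hop}.

\begin{algorithm}[t]
\KwIn{Block length $m$, coupling rule $(\Gamma_t)$, step size $\eta>0$.}
Draw $I_1$ uniformly from $[N]$ and set $q_1\gets1/N$.\;
\For{$k=1,\dots,n$}{
  Compute $w_k$ by \eqref{eq:weights} and set $H_k\gets0$.\;
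  Draw $J_k\sim w_k$, a fresh ghost state $x'_{t_k}\sim d^{J_k}_{t_k}$, and a fair coin $\xi_k\in\{0,1\}$.\;
  \For{$t\in B_k$}{
    \lIf{$H_k=0$, $\xi_k=1$ and $x'_t=x_t$}{$H_k\gets1$}
    \eIf{$H_k=1$}{
      Play $a_t\sim\pi^{J_k}_t(\cdot|x_t)$.\;
    }{
      Play $a_t\sim\pi^{I_k}_t(\cdot|x_t)$. Draw $a'_t\sim\pi^{J_k}_t(\cdot|x'_t)$ and let $z_t'=(x_t',a_t')$.\;
      After seeing $x_{t+1}$ and $P_t$, draw $x'_{t+1}$ from the law of the second coordinate of $\Gamma_t(\cdot|z_t,z'_t)$ given that the first equals $x_{t+1}$.\;
    }
  }
  Compute $\hell_k$ by \eqref{eq:estimate}.\;
  Set $(I_{k+1},q_{k+1})$ to $(J_k,w_k(J_k))$ if $H_k=1$, and to $(I_k,q_k)$ otherwise.\;
}
\caption{Hopping INF (\hopinf).}
\label{alg:hop}
\end{algorithm}

\begin{theorem}
\label{thm:hop}
Under Assumption~\ref{ass:meet}, for every $\eta>0$, the regret of \hopinf{} is bounded by
\[
R_T\le\frac{2\sqrt N}{\eta}+\eta\,nm^2\big(42\sqrt N+3500\big).
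\]
\end{theorem}

Tuning the step size yields our main bound. We have not tried to optimize the constants.

\begin{corollary}
\label{cor:hop}
With $\eta=1/(5m\sqrt n)$, we have $R_T\le(27\sqrt N+1000)\sqrt{mT}$. In particular, $R_T=O(\sqrt{\tau NT})$ under Assumption~\ref{ass:mix}.
\end{corollary}
\begin{proof}
If $m>T$, the claim follows from $R_T\le T$. Otherwise $nm\le2T$, so $m\sqrt n\le\sqrt{2mT}$, and the theorem gives $R_T\le(18.4\sqrt N+700)\,m\sqrt n$.
\end{proof}

\subsection{Analysis}

Let $\cF_k$ be the history just before $J_k$ is drawn. It determines $x_{t_k}$, $I_k$, $q_k$ and $w_k$. We first record that a weight can decrease only through its own loss estimates.

\begin{lemma}[Weight control]
\label{lem:weights}
For $1\le j\le k\le n+1$ and $i\in[N]$,
\begin{equation}
\label{eq:ratio}
\frac{w_k(i)}{w_j(i)}\ge1-2\eta\sqrt{w_j(i)}\;\hell_{j:k-1}(i).
\end{equation}
Moreover, $\ip{w_k}{\hell_k}\le m$ and $\TV(w_k,w_{k+1})\le2\eta m$ for all $k\in[n]$.
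\end{lemma}
\begin{proof}
The minimizer in \eqref{eq:weights} has positive coordinates and satisfies $w_k(i)^{-1/2}=\eta(\hell_{1:k-1}(i)-\theta_k)$ for a scalar $\theta_k$. The estimates are nonnegative, so $\theta_k<\theta_j$ would give $w_k(i)<w_j(i)$ for all $i$, which is impossible. Therefore $w_k(i)^{-1/2}\le w_j(i)^{-1/2}+\eta\hell_{j:k-1}(i)$, and \eqref{eq:ratio} follows from $(1+u)^{-2}\ge1-2u$ for $u\ge0$. By \eqref{eq:estimate}, $\ip{w_k}{\hell_k}\le y_k+y'_k\le m$. Finally,
\[
\sum_i\big(w_k(i)-w_{k+1}(i)\big)_+\le2\eta\sum_iw_k(i)^{3/2}\hell_k(i)\le2\eta m. \qedhere
\]
\end{proof}

\paragraph{A symmetric description of a block.}
A \emph{labelled state} is a pair $s=(i,x)\in[N]\times\cX$. The learner starts block $k$ in $s_k=(I_k,x_{t_k})$. Let $\lambda^i_k$ be the law of $(i,x)$ with $x\sim d^i_{t_k}$, and let $\lambda^w_k=\sum_iw(i)\lambda^i_k$. Given $\cF_k$, the ghost starts from a draw of $\lambda^{w_k}_k$. Note that $\TV(\lambda_k^w,\lambda_k^v)=\TV(w,v)$.

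Suppose the learner starts block $k$ in $s=(i,x)$ and the ghost in $s'=(j,x')$. The block can be generated as follows. Draw a coupled run of $i$ and $j$ from $(x,x')$ over the whole block, and let $\bar s$ and $\bar s'$ be the labelled states of the two copies in round $t_{k+1}$. Let $M$ indicate that the copies meet in a round of $B_k$, let $\xi$ be an independent fair coin, and put $H=\xi M$. If $H=0$, the learner follows the first copy and ends in $\bar s$. If $H=1$, it follows the first copy until the first meeting and the second copy from then on, and it ends in $\bar s'$.

This gives the learner's path the same law as Algorithm~\ref{alg:hop}. Until the hop, the learner and the ghost form a coupled run by construction. After the hop, both descriptions run policy $j$ from the meeting state. We write $\bE^k_{s,s'}$ for expectation in this experiment, and $y,y'$ for the losses before and after the hop. By Assumption~\ref{ass:meet},
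\begin{equation}
\label{eq:hop-prob}
\tfrac14\le\bE^k_{s,s'}[H]\le\tfrac12 .
\end{equation}
For a bounded function $f$ of the labelled state, define
\[
\Stay_kf(s,s')=\bE^k_{s,s'}\big[y+(1-H)f(\bar s)\big],
\qquad
\Hop_kf(s,s')=\bE^k_{s,s'}\big[y'+Hf(\bar s')\big].
\]
The following identity is the reason why hops need not be paid for.

\begin{lemma}[Exchange]
\label{lem:exchange}
For all $k\in[n]$, $i\in[N]$, $w\in\Delta_N$ and bounded $f$,
\[
\iint\big(\Stay_kf(s,s')+\Hop_kf(s',s)\big)\,\lambda^i_k(ds)\,\lambda^w_k(ds')
=\sum_{t\in B_k}\mu^i_t\ell_t+\lambda^i_{k+1}f .
\]
\end{lemma}
\begin{proof}
The coupling rule is symmetric, so a coupled run from $(s',s)$ is a coupled run from $(s,s')$ with the copies interchanged. The interchange affects neither $H$ nor the meeting time. Hence $\Hop_kf(s',s)=\bE^k_{s,s'}[H(y''+f(\bar s))]$, where $y''$ is the loss of the \emph{first} copy from the meeting to the end of the block. Now $y+Hy''$ is the loss of the first copy over the whole block. The integrand is therefore the expectation of this loss plus $f(\bar s)$. For $s\sim\lambda^i_k$ and any $s'$, the first copy is a run of policy $i$ from $d^i_{t_k}$.
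\end{proof}

The learner's labelled state does not have law $\lambda^{w_k}_k$ given $w_k$, since both depend on the same past. On average, however, it behaves as if it did. The precise statement is below, and its proof is in Appendix~\ref{app:average}.

\begin{lemma}[Averaging]
\label{lem:average}
For $k\in[n]$ and $w\in\Delta_N$, let $g^w_k$ be a deterministic function of the labelled state with values in $[0,G]$. Suppose that $\|g^w_k-g^v_k\|_\infty\le G'\TV(w,v)$ for all $k,w,v$. Then
\[
\sum_{k=1}^n\EE{g^{w_k}_k(s_k)-\lambda^{w_k}_kg^{w_k}_k}\le(600G+24G')\cdot2\eta mn .
\]
\end{lemma}

Together, the last two lemmas bound the bias of the loss estimates. The bound does not deteriorate when the weight of $\is$ is small.

\begin{lemma}[Bias]
\label{lem:bias}
$\bE\big[\hell_{1:n}(\is)\big]\le L_T(\is)+3500\,\eta nm^2$.
\end{lemma}
\begin{proof}
For $w\in\Delta_N$, set $U^w_{n+1}=0$ and define backwards in $k$
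\[
U^w_k(s)=\int\Stay_kU^w_{k+1}(s,s')\,\lambda^w_k(ds'),
\qquad
g^w_k(s)=\int\Hop_kU^w_{k+1}(s,s')\,\lambda^\is_k(ds').
\]
Thus $U^w_k(s)$ is the expected loss until the next hop when the weights are frozen at $w$. By \eqref{eq:hop-prob} and induction, $\Stay_kU^w_{k+1}$ and $U^w_k$ take values in $[0,4m]$. Also,
$\|U^w_k-U^v_k\|_\infty\le4m\TV(w,v)+\frac34\|U^w_{k+1}-U^v_{k+1}\|_\infty$. Since $y'\le mH$, we conclude that
\begin{equation}
\label{eq:U}
\|U^w_k-U^v_k\|_\infty\le16m\TV(w,v),
\qquad
0\le g^w_k\le\tfrac52m,
\qquad
\|g^w_k-g^v_k\|_\infty\le8m\TV(w,v).
\end{equation}
Lemma~\ref{lem:exchange}, with $i=\is$ and $f=U^w_{k+1}$, gives for every $w$
\begin{equation}
\label{eq:balance}
\sum_{t\in B_k}\mu^\is_t\ell_t+\lambda^\is_{k+1}U^w_{k+1}=\lambda^\is_kU^w_k+\lambda^w_kg^w_k .
\end{equation}

The learner satisfies a parallel identity. Let $Z_k=\I{I_k=\is}/q_k$ and $Z'_k=\I{J_k=\is}/w_k(\is)$. Then
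\[
\hell_k(\is)\le Z_ky_k+Z'_ky'_k,
\qquad
Z_{k+1}=(1-H_k)Z_k+H_kZ'_k .
\]
We have $\bE[Z_1]=1$ and, by \eqref{eq:hop-prob}, $\bE[Z_{k+1}]\le\frac34\bE[Z_k]+\frac12$. Hence $\bE[Z_k]\le2$ for all $k$. Given $\cF_k$, the factor $Z'_k$ changes the law of the ghost's start from $\lambda^{w_k}_k$ to $\lambda^\is_k$. Therefore
\begin{equation}
\label{eq:actual}
\EE{Z_ky_k+Z'_ky'_k+Z_{k+1}U^{w_k}_{k+1}(s_{k+1})\,\middle|\,\cF_k}
=Z_kU^{w_k}_k(s_k)+g^{w_k}_k(s_k).
\end{equation}

Let $\Phi^w_k=Z_kU^w_k(s_k)-\lambda^\is_kU^w_k$. Subtract \eqref{eq:balance} at $w=w_k$ from \eqref{eq:actual}, take expectations, and sum over $k$:
\[
\bE\big[\hell_{1:n}(\is)\big]-L_T(\is)
\le\sum_{k=1}^n\EE{\Phi^{w_k}_k-\Phi^{w_k}_{k+1}}
+\sum_{k=1}^n\EE{g^{w_k}_k(s_k)-\lambda^{w_k}_kg^{w_k}_k}.
\]
As $\bE[\Phi^{w_1}_1]=0$ and $\Phi^w_{n+1}=0$, the first sum equals $\sum_{k=2}^n\bE[\Phi^{w_k}_k-\Phi^{w_{k-1}}_k]$. By \eqref{eq:U} and Lemma~\ref{lem:weights}, each of its terms is at most $(\bE[Z_k]+1)\cdot16m\cdot2\eta m\le96\eta m^2$. By Lemma~\ref{lem:average} with $G=5m/2$ and $G'=8m$, the second sum is at most $3384\,\eta nm^2$. The total is at most $3480\,\eta nm^2$.
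\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hop}]
As in \citet{GJ21}, we insert the look-ahead weights $w_{k+1}$:
\begin{align*}
R_T={}&\EE{\sum_{k=1}^n\ip{w_{k+1}}{\hell_k}-\hell_{1:n}(\is)}
+\sum_{k=1}^n\EE{y_k+y'_k-\ip{w_{k+1}}{\hell_k}}\\
&+\Big(\bE\big[\hell_{1:n}(\is)\big]-L_T(\is)\Big).
\end{align*}
Lemma~\ref{lem:bias} bounds the last term. For the first, the be-the-leader lemma \citep[Lemma~3.1]{CL06}, with the regularizer treated as an initial loss, gives
\begin{equation}
\label{eq:btl}
\sum_{k=1}^n\ip{w_{k+1}-v}{\hell_k}\le\psi(v)-\psi(w_1)\qquad\text{for all }v\in\Delta_N .
\end{equation}
The right side is at most $2\sqrt N/\eta$.

It remains to bound the middle term. Fix $k$ and write $i=I_k$, $j=J_k$, $q=q_k$. Then
\begin{equation}
\label{eq:drift}
y_k+y'_k-\ip{w_{k+1}}{\hell_k}
=y_k\left(1-\frac{w_{k+1}(i)}{\max\{q,w_k(i)\}}\right)+y'_k\left(1-\frac{w_{k+1}(j)}{w_k(j)}\right).
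\end{equation}
Lemma~\ref{lem:weights} gives $\hell_k\le m/w_k$ in every coordinate, and so, again in every coordinate,
\begin{equation}
\label{eq:one-step}
1-w_{k+1}/w_k\le2\eta m/\sqrt{w_k}.
\end{equation}

Let $r_k$ be the last block before $k$ with a hop. If there is none, let $r_k=0$, with the conventions $w_0=w_1$, $J_0=I_1$ and $\hell_0=0$. In both cases $i=J_{r_k}$ and $q=w_{r_k}(i)$. We have $\hell_r(i)\le m/q$ for $r_k\le r<k$. For $r=r_k$ this is the bound $\hell_r\le m/w_r$, and the later blocks have no hop and have $q_r=q$. With $\beta=\min\{1,w_k(i)/q\}$, inequality \eqref{eq:ratio} therefore gives $1-\beta\le2\eta m(k-r_k)/\sqrt q$. Using \eqref{eq:one-step} and $\beta\le\sqrt{w_k(i)/q}$, we obtain
\[
1-\frac{w_{k+1}(i)}{\max\{q,w_k(i)\}}
=(1-\beta)+\beta\left(1-\frac{w_{k+1}(i)}{w_k(i)}\right)
\le\frac{2\eta m\,(k-r_k+1)}{\sqrt q}.
\]
Thus \eqref{eq:drift} is at most $2\eta m^2\big((k-r_k+1)q_k^{-1/2}+w_k(J_k)^{-1/2}\big)$.

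For every $r\ge0$, $\bE[w_r(J_r)^{-1/2}]=\bE[\sum_{i'}\sqrt{w_r(i')}]\le\sqrt N$. Each block has no hop with conditional probability at most $3/4$, so $\bE[\I{r_k=r}q_k^{-1/2}]\le(3/4)^{k-1-r}\sqrt N$. The expectation of \eqref{eq:drift} is consequently at most
\[
2\eta m^2\sqrt N\left(\sum_{u\ge1}(u+1)(3/4)^{u-1}+1\right)=42\,\eta m^2\sqrt N .
\]
Summing over the $n$ blocks and adding the other two terms proves the theorem.
\end{proof}

\section{Competing with many policies}
\label{sec:many}

Corollary~\ref{cor:hop} is of no use for exponentially large classes. For these, each observation must be shared among all the policies that could have produced it. In this section $\cX$ and $\cA$ are countable and Assumption~\ref{ass:mix} holds. Let $C_\cX$ and $C_\cZ$ be numbers such that, for all $t\in[T]$,
\begin{equation}
\label{eq:cover}
\sum_{x}\max_id^i_t(x)\le C_\cX,
\qquad
\sum_z\max_i\mu^i_t(z)\le C_\cZ .
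\end{equation}
Such sums were used for bandits with expert advice by \citet{MS09}, and are called coverability coefficients by \citet{XFBJK23}. With $S$ states and $A$ actions, one can always take $C_\cX=S$ and $C_\cZ=SA$.

For $v\in\Delta_N$, let $d^v_t=\sum_iv(i)d^i_t$ and $\mu^v_t=\sum_iv(i)\mu^i_t$. Define $\pi^v_t(a|x)=\mu^v_t(x,a)/d^v_t(x)$, with an arbitrary choice where $d^v_t(x)=0$. One step of this Markov policy carries $d^v_t$ to $d^v_{t+1}$, an observation that goes back to \citet{DS66}.

Our algorithm, \mixexp, is a variant of \texttt{Exp4} \citep{ACFS02}. Let $T\ge2$, and now divide $[T]$ into blocks $B_1,\dots,B_n$ of length $b=\lceil\tau\log T\rceil$, the last of which may be shorter. Let
\[
p_k(i)\propto\exp\big(-\eta\,\hell_{1:k-1}(i)\big),\qquad p_0=p_1 .
\]
In block $k$, the learner plays $a_t\sim\pi^{p_{k-1}}_t(\cdot|x_t)$, so it uses weights that are one block old.

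Let $\cG_k$ be the history up to and including the first state of block $k$, with $\cG_0$ trivial. For $t\in B_k$, let $\nu_t$ be the law of $x_t$ given $\cG_{k-1}$. The weights used in blocks $k-1$ and $k$ are determined by $\cG_{k-1}$, so $\nu_t$ can be computed from the revealed kernels. Conditioning on an earlier history in this way follows \citet{NGSA14}. For $t\in B_k$, put
\[
u_t=\pi^{p_{k-1}}_t(a_t|x_t)\max\{\nu_t(x_t),d^{p_{k-1}}_t(x_t)\},
\]
and define the estimates
\[
\tell_k(i)=\sum_{t\in B_k}\frac{\ell_t(z_t)\,\mu^i_t(z_t)}{u_t},
\qquad
\hell_k(i)=\min\left\{1,\frac{p_{k-1}(i)}{p_k(i)}\right\}\tell_k(i).
\]

\begin{theorem}
\label{thm:many}
Under Assumption~\ref{ass:mix} and \eqref{eq:cover}, for every $\eta>0$, the regret of \mixexp{} is bounded by
\[
R_T\le\frac{\log N}{\eta}+3\eta T\,(C_\cZ+b\,C_\cX)+1 .
\]
\end{theorem}
\begin{proof}
We first bound the regret on the estimates. Let $V_k=\sum_ip_{k-1}(i)\tell_k(i)^2$, with $V_0=0$ and $\hell_0=0$. In every coordinate,
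\begin{equation}
\label{eq:exp-facts}
p_k\hell_k=\min\{p_k,p_{k-1}\}\,\tell_k,
\qquad
p_{k+1}\ge p_ke^{-\eta\hell_k}\ge p_k(1-\eta\hell_k).
\end{equation}
The second relation holds because the normalizing sum cannot increase. The first implies $\sum_ip_k(i)\hell_k(i)^2\le V_k$. Applying the second relation at $k$ and then at $k-1$, we get
\begin{align*}
\ip{p_{k+1}}{\hell_k}
&\ge\ip{p_k}{\hell_k}-\eta V_k\\
&\ge\ip{p_{k-1}}{\tell_k}-\eta\sum_ip_{k-1}(i)\hell_{k-1}(i)\tell_k(i)-\eta V_k\\
&\ge\ip{p_{k-1}}{\tell_k}-\tfrac\eta2(V_{k-1}+V_k)-\eta V_k .
\end{align*}
Inequality \eqref{eq:btl} also holds for $(p_k)$, with $\psi$ equal to the negative entropy divided by $\eta$. Since $\hell_k\le\tell_k$, it follows that
\begin{equation}
\label{eq:exp-regret}
\sum_{k=1}^n\ip{p_{k-1}}{\tell_k}\le\tell_{1:n}(\is)+\frac{\log N}\eta+2\eta V_{1:n}.
\end{equation}

We now take the expectation of each term. Fix $k$, write $v=p_{k-1}$, and condition on $\cG_{k-1}$. For $t\in B_k$, the pair $z_t$ has law $\rho_t(x,a)=\nu_t(x)\pi^v_t(a|x)$, and $u_t=\max\{\rho_t(z_t),\mu^v_t(z_t)\}$. From $u_t\ge\rho_t(z_t)$ we get $\bE[\tell_k(\is)|\cG_{k-1}]\le\sum_{t\in B_k}\mu^\is_t\ell_t$. Hence $\bE[\tell_{1:n}(\is)]\le L_T(\is)$.

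For the left side of \eqref{eq:exp-regret}, note that
\begin{equation}
\label{eq:own-loss}
\ip{p_{k-1}}{\tell_k}=\sum_{t\in B_k}\ell_t(z_t)\min\left\{1,\frac{d^v_t(x_t)}{\nu_t(x_t)}\right\}\le b .
\end{equation}
In conditional expectation, the $t$th summand falls short of $\ell_t(z_t)$ by at most $\TV(\nu_t,d^v_t)$. This distance is zero for $k=1$, so let $k\ge2$. In block $k-1$ the learner follows the Markov policy $\pi^{p_{k-2}}$ for $b$ rounds. In the first round $t$ of block $k$ we therefore have $\TV(\nu_t,d^{p_{k-2}}_t)\le e^{-b/\tau}\le1/T$. During block $k$, the laws $\nu_t$ and $d^v_t$ evolve by the same kernels, so their distance does not grow. By \eqref{eq:exp-facts} and \eqref{eq:own-loss}, $\TV(p_j,p_{j+1})\le\eta\ip{p_j}{\hell_j}\le\eta b$ for every $j$. Thus
\[
\TV(\nu_t,d^v_t)\le1/T+\TV(p_{k-2},p_{k-1})\le1/T+\eta b\qquad\text{for all }t\in B_k .
\]
The learner's expected loss consequently exceeds the expectation of the left side of \eqref{eq:exp-regret} by at most $1+\eta bT$.

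Finally,
\[
V_k\le\sum_{t,t'\in B_k}\sum_iv(i)\frac{\mu^i_t(z_t)}{u_t}\frac{\mu^i_{t'}(z_{t'})}{u_{t'}},
\qquad\text{and}\qquad
\sum_iv(i)\frac{\mu^i_t(z_t)}{u_t}\le1 .
\]
A term with $t=t'$ is at most $\max_i\mu^i_t(z_t)/\rho_t(z_t)$, whose conditional expectation is at most $C_\cZ$. For $t<t'$, first average over $a_{t'}$, given the history up to $x_{t'}$. The average of $\mu^i_{t'}(z_{t'})/u_{t'}$ is at most $d^i_{t'}(x_{t'})/\nu_{t'}(x_{t'})$. The averaged term is then at most $\max_id^i_{t'}(x_{t'})/\nu_{t'}(x_{t'})$, whose conditional expectation is at most $C_\cX$. The case $t>t'$ is symmetric. Hence $\bE[V_{1:n}]\le T(C_\cZ+bC_\cX)$. Inserting the three bounds in \eqref{eq:exp-regret} and using $C_\cX\ge1$ gives the claim.
\end{proof}

Minimizing over $\eta$, and taking $N=A^S$ for the last statement, gives the following.

\begin{corollary}
\label{cor:many}
With $\eta=\sqrt{\log N/(3T(C_\cZ+bC_\cX))}$,
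\[
R_T\le2\sqrt{3\big(C_\cZ+\lceil\tau\log T\rceil C_\cX\big)T\log N}+1 .
\]
With $S$ states and $A$ actions, the regret against all deterministic stationary policies is at most
\[
2S\sqrt{3\big(A+\lceil\tau\log T\rceil\big)T\log A}+1 .
\]
\end{corollary}

\section{Lower bounds}
\label{sec:lower}

We embed ordinary bandit problems in the MDP and use Theorem~5.1 of \citet{ACFS02}. It states that, for $M\ge2$ arms and $n\ge M$ rounds, there is a distribution over loss sequences with values in $[0,1]$ under which every algorithm has expected regret at least $\sqrt{Mn}/20$. Placing independent copies of this problem in consecutive phases is a technique of \citet{SL16}.

\begin{theorem}
\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for every $\tau\ge1$.

(i) Let $K\ge2$, $r\ge1$ and $T\ge3\tau Kr$. There are finite spaces and a class of $N=K^r$ deterministic stationary policies such that every learner has $R_T\ge c\sqrt{\tau KrT}$ on some sequence of kernels and losses that satisfies Assumption~\ref{ass:mix}, and satisfies \eqref{eq:cover} with $C_\cX=C_\cZ=K$.

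(ii) Let $S\ge12$, $A\ge2$, $\lceil\log_AS\rceil\le\tau$ and $T\ge S^2(A+\tau)$. Against all deterministic stationary policies on $S$ states and $A$ actions, every learner has
\[
R_T\ge\frac{c\,S\sqrt{(A+\tau)T}}{\lceil\log_AS\rceil}
\]
on some sequence of kernels and losses that satisfies Assumption~\ref{ass:mix}.
\end{theorem}

Part (i) with $r=1$ matches Corollary~\ref{cor:hop} up to a constant factor. For general $r=\log N/\log K$, it matches the first bound of Corollary~\ref{cor:many}, at $C_\cX=C_\cZ=K$, up to a factor of order $\sqrt{\log K\log T}$. Part (ii) matches the second bound up to logarithmic factors.

\begin{proof}
Both parts use one construction. Time is divided into $r$ phases, each consisting of $n=\lfloor T/(rh)\rfloor$ cycles of $h$ rounds. Each phase uses a rooted tree of states with $K$ leaves, all at depth $D$, where $1\le D\le\tau$ and $D<h$. One further state is a sink.

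A cycle begins at the root. In its first $D$ rounds the action selects a child of the current node, with surplus actions selecting the first child; states without children stay in place. In rounds $D+1,\dots,h-1$ every state stays in place. With probability $1-e^{-1/\tau}$, each of these $h-1$ moves is replaced by a move to the sink. Round $h$ sends every state to the root used in the next cycle. After the last cycle all states go to the sink. Each kernel puts mass at least $1-e^{-1/\tau}$ on one common state, so Assumption~\ref{ass:mix} holds.

Losses vanish outside the leaves and are constant within a cycle. Whatever the actions, the expected number of rounds per cycle spent at a leaf is $\theta=\sum_{u=D}^{h-1}e^{-u/\tau}$. We use two variants.
\begin{itemize}
\item[(a)] The arms are the $M=K$ leaves, the loss ignores the action, and $h=D+\lceil\tau\rceil\le3\tau$. Then $\theta\ge\tau/e^2$.
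\item[(b)] The arms are the $M=KA$ pairs of a leaf and an action, and $h=D+1\le2D$. Then $\theta\ge1/e$.
\end{itemize}
In each phase, draw the arm losses of the $n$ cycles from the distribution of \citet{ACFS02}, independently of the other phases.

Fix the learner's internal randomness. The arm that it would reach in a cycle, if it avoided the sink, is determined by the past. The time of the move to the sink is independent of the past and of the losses. The expected loss of the cycle is therefore $\theta$ times the loss of that arm, and the observations are a function of that loss and that time. So a bandit algorithm can simulate the learner throughout a phase. Suppose that $n\ge M$ and that one policy of the class plays the best arm of every phase. Then, on average over the losses, and hence for some realization,
\begin{equation}
\label{eq:lower}
R_T\ge\frac{r\theta\sqrt{Mn}}{20}\ge\frac\theta{20}\sqrt{\frac{MrT}{2h}} .
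\end{equation}

For (i), use variant (a) with $K$ actions and $D=1$. The $r$ trees have different roots and share their leaves. A policy chooses an arbitrary action at each root and action $1$ elsewhere. In any round, at most $K$ of the laws $\mu^i_t$ are distinct, which gives \eqref{eq:cover}. Since $T\ge3\tau Kr$, we have $n\ge K$, and \eqref{eq:lower} proves the claim.

For (ii), let $K=\lfloor S/6\rfloor$, $D=\lceil\log_AK\rceil\le\min\{K,\tau\}$ and $r=\lfloor K/D\rfloor\ge K/(2D)$. Take a tree with $\lceil K/A^j\rceil$ nodes at depth $D-j$ and between $1$ and $A$ children per internal node. It has at most $2K+D\le3K$ nodes. In each phase, place this tree on states that avoid the sink and the paths to the best arms of earlier phases. This is possible because those paths contain at most $r(D+1)\le2K$ states, and $5K\le S-1$. The placement depends only on the losses of earlier phases, so the adversary remains oblivious.

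The best paths are disjoint, so one stationary policy follows all of them. The condition on $T$ gives $T\ge rhM$, and hence $n\ge M$, in both variants. By \eqref{eq:lower}, variant (a) forces regret of order $S\sqrt{\tau T/D}$, and variant (b) forces regret of order $S\sqrt{AT}/D$. The larger of the two proves the claim.
\end{proof}

Two natural weakenings of the model rule out $\sqrt T$ regret. We use Theorem~1 of \citet{DDKP14}: in the two-armed bandit problem with losses in $[0,1]$ and a unit cost per change of arm, every algorithm has expected regret $\tilde\Omega(T^{2/3})$ on some loss sequence.

\begin{proposition}
\label{prop:necessary}
With two states, two actions and the two constant policies, the minimax regret is $\tilde\Omega(T^{2/3})$ in each of the following cases:

(i) Assumption~\ref{ass:mix} holds with $\tau=1/\log2$, but $P_t$ is revealed only after $a_{t+1}$ is chosen;

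(ii) the kernel is fixed and known, and each of the two policies forgets its initial state in one step, but the policies are not required to meet.
\end{proposition}
\begin{proof}
Let $\cX=\cA=\{0,1\}$, let $c_t(a)\in[0,1]$ be bandit losses, and write $\oplus$ for addition modulo $2$. For (ii), take $x_{t+1}=a_t$ and $\ell_t(x,a)=\frac12(c_t(a)+\I{x\ne a})$. This is the problem with switching costs, scaled by $1/2$.

For (i), the adversary draws independent uniform bits $\sigma_t$. The kernel $P_{t-1}$ sets $x_t=a_{t-1}\oplus\sigma_t\oplus F_t$, where the transition noise $F_t$ equals $1$ with probability $1/4$. Any two of its rows are within total variation distance $1/2$. Let $\ell_1(x,a)=c_1(a)/3$, and for $t\ge2$ let
\[
\ell_t(x,a)=\tfrac13\big(c_t(a)+2\,\I{x\oplus\sigma_t\ne a}\big).
\]
When $a_t$ is chosen, $\sigma_t$ is unknown, so $F_t$ is independent of everything the learner has seen. The expected loss of round $t\ge2$ is thus the expectation of $\frac13(c_t(a_t)+\frac12+\I{a_t\ne a_{t-1}})$. The constant policy $a$ has expected loss $\frac13(c_t(a)+\frac12)$ for every value of the bits. A bandit algorithm can draw the bits and the noise itself and simulate all observations from $c_t(a_t)$. Its regret with switching costs is, up to an additive constant, three times the learner's regret averaged over the bits.
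\end{proof}

\section{Conclusions}

We showed that bandit feedback does not force $T^{2/3}$ regret in uniformly mixing MDPs with adversarially changing, observed kernels. The minimax regret against $N$ policies is $\Theta(\sqrt{\tau NT})$, the rate that one would get if the system were restarted every $\tau$ rounds. The algorithm changes policy only on meeting a simulated trajectory, and an exchange identity replaces the cost of these changes by the much smaller cost of moving the sampling probabilities. For large classes, sharing observations among policies gives a logarithmic dependence on $N$. It also gives the rate $\tilde\Theta(S\sqrt{(A+\tau)T})$ against all deterministic stationary policies, in the range of Theorem~\ref{thm:lower}(ii).

Several questions remain. Our bounds hold in expectation and need an upper bound on the mixing or meeting time. We do not know whether the factor $\log T$ in Corollary~\ref{cor:many} is necessary, or what the rate against all stationary policies is when $\tau$ is much smaller than $\log_AS$. Finally, both algorithms keep one weight per policy, as does the full-information method of \citet{ABS13}, so they are efficient only for classes of moderate size.

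\appendix

\section{Proof of Lemma~\ref{lem:average}}
\label{app:average}

\begin{proof}
We first show that, with frozen weights, the labelled state forgets its start within a constant number of blocks. We then pass to moving weights through the Poisson equation, as is done for adaptive Markov chain Monte Carlo methods \citep{AM06}.

For $w\in\Delta_N$, define the Markov kernel
\[
Q^w_kf(s)=\int\bE^k_{s,s'}\big[(1-H)f(\bar s)+Hf(\bar s')\big]\,\lambda^w_k(ds').
\]
Given $\cF_k$, the labelled state $s_{k+1}$ has law $Q^{w_k}_k(s_k,\cdot)$. Also,
\begin{equation}
\label{eq:Q-lip}
\|Q^w_kf-Q^v_kf\|_\infty\le\TV(w,v)\osc(f).
\end{equation}

\paragraph{One block with frozen weights.}
Fix $w$, and let $\|\cdot\|_{(k)}$ be the norm of $L^2(\lambda^w_k)$. Draw $s$ and $s'$ independently from $\lambda^w_k$ and generate block $k$ from them. Then $\bar s\sim\lambda^w_{k+1}$, and $(s,s',\bar s,\bar s',M)$ has the same law as $(s',s,\bar s',\bar s,M)$. For bounded $\phi$ and $f$, averaging over the coin and using this symmetry gives
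\begin{equation}
\label{eq:adjoint}
\EE{\phi(s)\,Q^w_kf(s)}
=\EE{\phi(s)\Big(\big(1-\tfrac M2\big)f(\bar s)+\tfrac M2f(\bar s')\Big)}
=\EE{Wf(\bar s)},
\end{equation}
where $W=(1-\frac M2)\phi(s)+\frac M2\phi(s')$. The choice $\phi=1$ shows that $\lambda^w_kQ^w_k=\lambda^w_{k+1}$.

Now suppose $\lambda^w_{k+1}f=0$ and take $\phi=Q^w_kf$, so that $\lambda^w_k\phi=0$. Let $W'$ be $W$ with $s$ and $s'$ interchanged. It has the same law as $W$, and
\[
\frac{W^2+W'^2}2=\frac{\phi(s)^2+\phi(s')^2}2-\frac M4\big(\phi(s)-\phi(s')\big)^2 .
\]
Since $\bE[M|s,s']\ge\frac12$ and $\bE[(\phi(s)-\phi(s'))^2]=2\|\phi\|_{(k)}^2$, we get $\bE[W^2]\le\frac34\|\phi\|_{(k)}^2$. The Cauchy--Schwarz inequality in \eqref{eq:adjoint} yields
\begin{equation}
\label{eq:L2}
\|Q^w_kf\|_{(k)}\le\gamma\,\|f\|_{(k+1)},\qquad\text{where }\gamma=\sqrt3/2 .
\end{equation}
For any fixed $s$ and $s'\sim\lambda^w_k$, the second copy ends in $\bar s'\sim\lambda^w_{k+1}$, independently of the coin $\xi\ge H$. Together with \eqref{eq:hop-prob}, this gives
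\begin{equation}
\label{eq:Linf}
\|Q^w_kf\|_\infty\le\tfrac34\|f\|_\infty+\tfrac12\|f\|_{(k+1)} .
\end{equation}

\paragraph{Many blocks with frozen weights.}
For $k\le r$, let $Q^w_{k\to r}=Q^w_k\cdots Q^w_{r-1}$, which is the identity if $k=r$. Let $f$ be any bounded function. Then $f-\lambda^w_rf$ has supremum norm at most $\osc(f)$ and $L^2(\lambda^w_r)$ norm at most $\osc(f)/2$. The kernels preserve the property of having mean zero. Applying \eqref{eq:L2} and \eqref{eq:Linf} repeatedly, we obtain
\begin{equation}
\label{eq:forget}
\|Q^w_{k\to r}f-\lambda^w_rf\|_\infty\le\varepsilon_{r-k}\osc(f),
\end{equation}
where $\varepsilon_0=1$ and $\varepsilon_{u+1}=\frac34\varepsilon_u+\frac14\gamma^u$. Summing the recursion gives $\sum_{u\ge0}\varepsilon_u=4+1/(1-\gamma)<12$.

\paragraph{The Poisson equation.}
Let $h^w_{n+1}=0$, and for $k\in[n]$ let
\[
h^w_k=\sum_{r=k}^n\big(Q^w_{k\to r}g^w_r-\lambda^w_rg^w_r\big).
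\]
By \eqref{eq:forget} and $\lambda^w_kQ^w_k=\lambda^w_{k+1}$,
\begin{equation}
\label{eq:poisson}
\|h^w_k\|_\infty\le12G,
\qquad
\lambda^w_kh^w_k=0,
\qquad
g^w_k-\lambda^w_kg^w_k=h^w_k-Q^w_kh^w_{k+1}.
\end{equation}

We next show that $h^w_k$ is Lipschitz in $w$. Fix $w$ and $v$, and let $\delta=\TV(w,v)$ and $e_k=h^w_k-h^v_k$. By \eqref{eq:poisson}, $e_k$ differs by a constant from $f_k+Q^w_ke_{k+1}$, where
\[
f_k=g^w_k-g^v_k+(Q^w_k-Q^v_k)h^v_{k+1}.
\]
By \eqref{eq:Q-lip}, $\|f_k\|_\infty\le(G'+24G)\delta$. Unrolling the recursion and subtracting the mean removes the constants:
\[
e_k-\lambda^w_ke_k=\sum_{r=k}^n\big(Q^w_{k\to r}f_r-\lambda^w_rf_r\big).
\]
By \eqref{eq:forget}, the right side has supremum norm at most $24(G'+24G)\delta$. In addition, $|\lambda^w_ke_k|=|(\lambda^v_k-\lambda^w_k)h^v_k|\le24G\delta$. Therefore
\begin{equation}
\label{eq:h-lip}
\|h^w_k-h^v_k\|_\infty\le(600G+24G')\TV(w,v).
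\end{equation}

\paragraph{Moving weights.}
The vector $w_k$ is $\cF_k$-measurable, so $\bE[h^{w_k}_{k+1}(s_{k+1})|\cF_k]=Q^{w_k}_kh^{w_k}_{k+1}(s_k)$. By \eqref{eq:poisson},
\begin{align*}
\sum_{k=1}^n\EE{g^{w_k}_k(s_k)-\lambda^{w_k}_kg^{w_k}_k}
&=\sum_{k=1}^n\EE{h^{w_k}_k(s_k)-h^{w_k}_{k+1}(s_{k+1})}\\
&=\EE{h^{w_1}_1(s_1)}+\sum_{k=2}^n\EE{h^{w_k}_k(s_k)-h^{w_{k-1}}_k(s_k)}.
\end{align*}
The first term vanishes, because $w_1$ is uniform and $s_1\sim\lambda^{w_1}_1$. By \eqref{eq:h-lip} and Lemma~\ref{lem:weights}, each remaining term is at most $(600G+24G')\cdot2\eta m$.
\end{proof}

\end{document}
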